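# Limits of Tightened Linear Programming Decoding for Symbol-Pair Read Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horii, Matsushima and Hirasawa proposed a linear programming (LP) decoder for the binary symbol-pair read channel. We ask how well this decoder can perform when its relaxation of the code is tightened all the way to the codeword polytope. On a memoryless channel this would give maximum-likelihood decoding. On the symbol-pair read channel, a linear code of pair distance $d$ is guaranteed to correct $\lceil d/3\rceil-1$ pair errors, and this is best possible for every $d\ge4$. For independent pair errors of probability $p$, we determine the largest rate achievable by any binary code to within 4% for $3/5\le p<3/4$. Its ratio to the Shannon capacity tends to $2/3$ as $p\to3/4$. As $p\to0$, the loss has order between $p^2$ and $p^2\log(1/p)$. We also find the exact threshold rate of random linear codes for every $0<p<3/4$.

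## I. Introduction

In a high-density storage device, the reader may be unable to isolate a single written symbol. Cassuto and Blaum [1] modeled this by the *symbol-pair read channel*, in which every read returns two adjacent symbols, and introduced the pair distance of a code. Yaakobi et al. [2] gave constructions and decoders based on cyclic codes. Elishco et al. [3] improved the bounds on code size.

Feldman et al. [4] introduced LP decoding for memoryless channels, and Feldman and Stein [5] showed that it achieves capacity with suitable expander codes. Horii et al. [6] extended the decoder to symbol-pair read channels. They observed a gap between LP and maximum-likelihood (ML) decoding, and expressed the hope that a tighter relaxation would close it.

In this paper, we ask how much can be gained by tightening the relaxation of the code. We give the decoder the exact codeword polytope, regardless of complexity, and leave the rest of the program unchanged. Let $C_{LP}(p)$ be the largest rate that binary codes, linear or not, can then achieve at pair-error probability $p$. Let $C(p)$ be the Shannon capacity. The results are as follows.

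- For a linear code of pair distance $d_p$, the decoder corrects $\lceil d_p/3\rceil-1$ pair errors. The untightened decoder corrects $\lceil d_{fp}/3\rceil-1$, where $d_{fp}$ is the fractional pair distance. Cycle-free codes attain both bounds. In particular, the guarantee $\lceil d_{fp}/2\rceil-1$ of [6, Theorem 3] is false as stated.
- For $3/5\le p<3/4$, closed-form upper and lower bounds on $C_{LP}(p)$ agree to within 4%. Moreover, $C_{LP}(p)/C(p)\to2/3$ as $p\to3/4$.
- For every $0<p<3/4$, the loss $C(p)-C_{LP}(p)$ is at least $p^2(1-4p/3)^2/150$ bits. As $p\to0$, this order is correct up to a logarithmic factor.
- Random linear codes have a sharp threshold $R^*(p)$, for which we give a formula. It vanishes for $p\ge1/2$, although $C_{LP}(p)$ stays positive for all $p<3/4$.

LP decoders for other channels with memory were studied in [7]–[9]. The closest work is by Taghavi and Siegel [7]. They showed that on certain intersymbol interference channels the all-$\frac12$ vector defeats the decoder for every linear code without trivial checks. Here that obstruction appears only for $p\ge1/2$, and a code with constant coordinates can avoid it. Our converse instead uses a fractional point built from a posterior distribution.

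Bounding a suboptimal decoder through an auxiliary channel is a known method in mismatched decoding [10], [11]. Those bounds compare codewords under an incorrect metric. In our problem the metric is correct on all codewords, and the entire loss comes from fractional points.

Section II fixes notation. Section III describes the tightened decoder, and Section IV analyzes it. Section V concludes the paper. The longer proofs are in the appendices.

## II. Preliminaries

Let $\Sigma=\{0,1\}$, and let $\mathcal C\subset\Sigma^n$ be a code with $n\ge3$. Indices are taken modulo $n$. Logarithms written $\log$ are binary, and $h$ is the binary entropy function. The pair vector of $x$ is given by $\pi(x)_i=(x_i,x_{i+1})$. For $x\in[0,1]^n$, put

$$W(x)=\sum_i\max(x_i,x_{i+1}).$$

For a linear code with parity-check matrix $H$, the pair distance $d_p$ is the minimum of $W$ over nonzero codewords. The fractional pair distance $d_{fp}$ is its minimum over nonzero vertices of the fundamental polytope $\mathcal Q(H)$ [6, Definition 1].

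When $X$ is sent, the channel outputs $Y=\pi(X)\oplus E$. The errors $E_i\in\Sigma^2$ are independent. Each equals $00$ with probability $A$ and takes each other value with probability $B$, where

$$A=1-p,\qquad B=p/3,\qquad \theta=A-B=1-4p/3,\qquad 0<p<3/4 .$$

Translating the input permutes the outputs, so by concavity the uniform input maximizes $I(X;Y)$. Apart from one wrap-around read, the channel is an indecomposable finite-state channel. Hence $C(p)=\lim_n I(X;Y)/n$ for uniform $X$ [12].

Let $V$ be the binary-input channel that delivers its input with probability $A$, flips it with probability $B$, and erases it with probability $2B$. If one bit of a pair is known, a read of the pair is equivalent to a use of $V$ on the other bit.

Let $I_1$ and $I_2$ be the capacities obtained by observing one bit through $V$ once and twice, respectively. With $\chi(r)=1-h\bigl(\frac{1-r}2\bigr)$ and $\rho=\theta/(A+B)$, we have

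$$I_1=(A+B)\chi(\rho),\qquad I_2=2I_1-(A+B)^2\chi(\rho^2).$$

The subtracted term is the mutual information between the two observations. The function $\chi$ is a power series in $r^2$ with positive coefficients and no constant term, so $\chi(\rho^2)\le\rho^2\chi(\rho)$. Since $A+B\ge1/2$, it follows that

$$I_2/2\ge(1-\theta^2)I_1. \tag{1}$$

## III. Tightened LP Decoding for Symbol-Pair Read Channel

Let $\mathcal P$ be a polytope with $\mathcal C\subset\mathcal P\subset[0,1]^n$. Consider the program

$$\begin{array}{ll}
\text{maximize}&\sum_i\tau_{i,Y_i}\\
\text{s.t.}&\tau_i\text{ is a probability vector on }\Sigma^2,\\
&x_i=\tau_{i,10}+\tau_{i,11},\quad x_{i+1}=\tau_{i,01}+\tau_{i,11},\\
&x\in\mathcal P .
\end{array}\tag{2}$$

The log-likelihood of a read takes only two values. Therefore (2) with $\mathcal P=\mathcal Q(H)$ is equivalent to the program of [6]. As in that paper, decoding *succeeds* if the transmitted word is the unique optimal $x$.

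We call the decoder *tight* when $\mathcal P=\operatorname{conv}\mathcal C$. Success with any $\mathcal P$ implies success of the tight decoder.

**Definition 1.** The *LP capacity* $C_{LP}(p)$ is the supremum of the rates of sequences of binary codes, with lengths tending to infinity, whose average failure probability under the tight decoder tends to zero.

Following the approach of [7], we eliminate the auxiliary variables. Define

$$f_{00}(a,b)=\max(a,b),\quad f_{10}(a,b)=-a,\quad f_{01}(a,b)=-b,\quad f_{11}(a,b)=-\min(a,b),$$

and

$$F_e(x)=\sum_i f_{e_i}(x_i,x_{i+1}).$$

For $c\in\mathcal C$, let $\mathcal P_c=\{(|x_i-c_i|)_i:x\in\mathcal P\}$.

**Lemma 1.** Suppose that $c$ is sent and the error vector is $e$. Decoding succeeds if and only if $F_e(x)>0$ for all $x\in\mathcal P_c\setminus\{0\}$. If $F_e(x)<0$ for some $x\in\mathcal P_c$, then $c$ is not optimal.

*Proof.* Reflecting the coordinates with $c_i=1$ reduces the problem to $c=0$ and $Y=e$. For marginals $(a,b)$, the largest possible values of $\tau_{00},\tau_{10},\tau_{01},\tau_{11}$ are, respectively,

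$$1-\max(a,b),\quad\min(a,1-b),\quad\min(b,1-a),\quad\min(a,b).$$

Thus the objective at $0$ minus the best objective at $x$ is at least $F_e(x)$, with equality on $[0,\frac12]^n$. Both claims follow because $x/2\in\mathcal P_c$ and $F_e(x/2)=F_e(x)/2$. ∎

## IV. Analysis of Tightened LP Decoding

### A. Guaranteed Number of Correctable Errors

**Theorem 1.** For a linear code, the decoder with $\mathcal P=\mathcal Q(H)$ corrects any $\lceil d_{fp}/3\rceil-1$ or fewer pair errors. The tight decoder corrects any $\lceil d_p/3\rceil-1$ or fewer.

Conversely, for every integer $d\ge4$ there is a cycle-free code with $d_{fp}=d_p=d$ on which both decoders fail for some pattern of $\lceil d/3\rceil$ pair errors. If $3\nmid d$, the transmitted word is not even optimal.

*Proof.* For both polytopes $\mathcal P_c=\mathcal P$ [4]. Let $d$ be the minimum of $W$ over the nonzero vertices of $\mathcal P$, and let $\mathcal E$ be the set of erroneous reads.

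If decoding fails, then $F_e(x)\le0$ for some nonzero $x\in\mathcal P$. After rescaling, $x$ is the mean of a random nonzero vertex $v$. Every erroneous read contributes at least $-1$ to $F_e(x)$, so

$$\sum_{i\notin\mathcal E}\max(x_i,x_{i+1})\le|\mathcal E|.$$

Consequently,

$$d\le\mathbb E\,W(v)\le|\mathcal E|+\sum_{i\notin\mathcal E}(x_i+x_{i+1})\le3|\mathcal E| .$$

This proves the guarantees.

For the converse, let $t=\lceil d/3\rceil\ge2$. Take the code of all words

$$(\underbrace{s,\ldots,s}_{t-1},\ \underbrace{u_1,u_2,u_3,u_1,u_2,u_3,\ldots}_{d+1}),\qquad s=u_1\oplus u_2\oplus u_3 .$$

It is defined by four chains of weight-two checks and one check of weight four. Its Tanner graph is a tree, so $\mathcal Q(H)=\operatorname{conv}\mathcal C$.

Exactly $t$ reads touch the first block. Each of the other $d$ reads misses exactly one of $u_1,u_2,u_3$, in cyclic order. So each $u_k$ is missed at most $t$ times, and some $u_k$ is missed exactly $t$ times.

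A codeword with exactly one $u_k=1$ therefore has pair weight at least $t+(d-t)=d$, with equality for some $k$. If two or more $u_k$ equal $1$, all $d$ reads inside the second block are nonzero. Hence $d_{fp}=d_p=d$.

Send $0$ and take $e=\pi(1^{t-1}0^{d+1})$, which has $t$ pair errors. Let $x$ be the average of the three codewords with exactly one $u_k=1$. It equals $1$ on the first block and $1/3$ on the second. Thus $F_e(x)=d/3-t\le0$, with strict inequality if $3\nmid d$. Lemma 1 completes the proof. ∎

For example, $d=5$ gives a cycle-free code of length $7$ on which LP decoding fails after two pair errors, while ML decoding succeeds. This contradicts Theorem 3 of [6], and also Lemma 1 there, which asserts that vertices of the program project to vertices of $\mathcal Q(H)$.

### B. The LP Capacity

**Theorem 2.**

(a) For $0<p<3/4$,

$$I_2/2\le C_{LP}(p)\le C(p)-p^2\theta^2/150 .$$

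(b) For $3/5\le p<3/4$,

$$(1-\theta^2)I_1\le C_{LP}(p)\le I_1 .$$

(c) $C_{LP}(p)/C(p)\to2/3$ as $p\to3/4$.

In part (b) we have $\theta^2\le0.04$. The idea of the converse is that an LP-decodable code rarely leaves two adjacent bits uncertain together. When at most one bit of a pair is uncertain, reading only its parity through $V$ loses nothing. We therefore replace pair reads by parity reads gradually, and show that both statements persist. Three lemmas make this precise.

Fix $\lambda\in[0,1]$. Put each index into a set $S$ independently with probability $\lambda$. Define an auxiliary output $Z$ from the same errors $E$ as follows.

- If $i\notin S$, then $Z_i=Y_i$. This is a *pair read*.
- If $i\in S$, then $Z_i$ is $X_i\oplus X_{i+1}$ when $E_i=00$, its complement when $E_i=10$, and an erasure otherwise. This is a *parity read*.

The type of each read is part of the output. Write $Z_{-i}$ for all outputs other than $Z_i$, and let $\nu_i$ be the conditional law of $(X_i,X_{i+1})$ given $Z_{-i}$. For a law $\nu$ on $\Sigma^2$, put

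$$\Delta(\nu)=\min(\nu_{00},\nu_{11})+\min(\nu_{01},\nu_{10}).$$

This vanishes exactly when at least one of the two bits is deterministic.

To parity reads we assign the *sorted costs*

$$g_{00}=\max(a,b),\qquad g_{10}=-\max(a,b),\qquad g_{01}=g_{11}=-\min(a,b).$$

Let $G_i(x)=g_{E_i}(x_i,x_{i+1})$ for $i\in S$, and $G_i(x)=f_{E_i}(x_i,x_{i+1})$ otherwise. The first lemma adapts the one-coordinate-at-a-time proof of the contraction principle [13].

**Lemma 2.** For every fixed $c$ and $S$,

$$\mathbb E\min_{x\in\mathcal P_c}\sum_iG_i(x)\ \ge\ \mathbb E\min_{x\in\mathcal P_c}F_E(x).$$

*Proof.* Replace $f$ by $g$ at one index $i$ at a time, conditioning on all other errors. Let $K(x)$ be the sum of the other terms, and put

$$M_1=\min_x\,(K(x)-x_i),\qquad M_2=\min_x\,(K(x)-x_{i+1}).$$

Only the equally likely cases $E_i=10$ and $E_i=01$ change. Before the replacement, their minima are $M_1$ and $M_2$. Afterwards, the first is $\min(M_1,M_2)$ and the second is at least $\max(M_1,M_2)$. Their sum does not decrease. ∎

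**Lemma 3.** Let $X$ be uniform on $\mathcal C$, and define

$$\hat x=\sum_{c\in\mathcal C}\Pr[X=c\mid Z]\,(c\oplus X)\in\mathcal P_X .$$

Then $\mathbb E\,G_i(\hat x)\le-2(B-\lambda\theta)\,\mathbb E\,\Delta(\nu_i)$ for every $i$.

*Proof.* See Appendix A. ∎

**Lemma 4.** For any law of $X$, let $\mathcal I(\lambda)=I(X;Z)$. Then

$$0\le-\mathcal I'(\lambda)\le\frac{\theta^2}{B\ln2}\sum_i\mathbb E\,\Delta(\nu_i).$$

If $X$ is uniform on $\Sigma^n$, then also $-\mathcal I'(\lambda)\ge np\theta^2/50$.

*Proof.* See Appendix B. ∎

*Proof of Theorem 2.* We first prove the upper bounds. Let $X$ be uniform on a code with failure probability $P_e$. The minimum of $F_E$ over $\mathcal P_X$ is zero when decoding succeeds, and it is always at least $-n$. Lemmas 2 and 3 give

$$-nP_e\le\sum_i\mathbb E\,G_i(\hat x)\le-2(B-\lambda\theta)\sum_i\mathbb E\,\Delta(\nu_i).$$

Put $\lambda^*=\min(1,B/\theta)$ and fix $\lambda_0<\lambda^*$. For every $\lambda\le\lambda_0$, we obtain

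$$\sum_i\mathbb E\,\Delta(\nu_i)\le\frac{nP_e}{2(B-\lambda_0\theta)}.$$

By Lemma 4, $\mathcal I(0)\le\mathcal I(\lambda_0)+O(nP_e)$, with a constant depending only on $p$ and $\lambda_0$. If $P_e\to0$, Fano's inequality yields

$$\log|\mathcal C|\le\mathcal I(0)+o(n)\le\mathcal I(\lambda_0)+o(n). \tag{3}$$

By translation symmetry, the uniform input also maximizes the mutual information of the auxiliary channel. The last part of Lemma 4 therefore gives

$$\mathcal I(\lambda_0)\le nC(p)-n\lambda_0p\theta^2/50+o(n).$$

Let $\lambda_0\uparrow\lambda^*$ and use $\lambda^*\ge p/3$. This proves the upper bound in (a).

If $p\ge3/5$, then $B\ge\theta$ and $\lambda^*=1$. The reads are independent given $X$. A pair read carries at most two bits, and a parity read carries at most $I_1$ bits. Thus

$$\mathcal I(\lambda_0)\le n\bigl(2(1-\lambda_0)+\lambda_0I_1\bigr).$$

Letting $\lambda_0\uparrow1$ in (3) proves the upper bound in (b).

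For the lower bounds, take $n$ even. Set every odd coordinate to zero and place a linear code on the even coordinates. On its codeword polytope,

$$F_E(x)=\sum_{j\text{ even}}(\zeta_j+\zeta_j')x_j,$$

where the $\zeta_j,\zeta'_j$ are independent and equal $1,-1,0$ with probabilities $A,B,2B$. Up to a positive factor, $\zeta_j+\zeta_j'$ is the log-likelihood ratio of two uses of $V$.

By Lemma 1, the tight decoder succeeds exactly when ML decoding on this memoryless symmetric channel succeeds without a tie. Linear codes achieve the capacity $I_2$ of that channel, with ties counted as errors [12]. Hence $C_{LP}\ge I_2/2$, and (1) completes (a) and (b).

For (c), let $C_4=2-h(p)-p\log3$ be the capacity of a single pair read. We claim that

$$C_4-\chi(\theta\rho)\le C(p)\le C_4. \tag{4}$$

The upper bound holds because the reads are independent given $X$. For the lower bound, take uniform $X$ and $1\le i\le n-2$, and condition on $Y_0,\ldots,Y_{i-1}$. Then $X_{i+1}$ is uniform and independent of $X_i$. The odds of $X_i$ lie between $B/A$ and $A/B$, so its bias is at most $\rho$.

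A read is distributed as the true pair with probability $\theta$, and as a uniform pair otherwise. Thus the conditional entropy of $Y_i$ is at least $2-\chi(\theta\rho)$, and the chain rule gives (4).

As $\theta\to0$, we have

$$C_4=\frac{3\theta^2}{2\ln2}+O(\theta^3),\qquad I_1=\frac{\theta^2}{\ln2}+O(\theta^3),\qquad\chi(\theta\rho)=O(\theta^4).$$

Together with (b), this proves (c). ∎

For instance, at $p=3/5$ the bounds give $0.0474\le C_{LP}\le0.0491$, while (4) gives $C\ge0.0748$.

### C. The Threshold of Random Linear Codes

Give each correct read a charge of $+1$ and each erroneous read a charge of $-1$. The charge of read $i$ is assigned to positions as follows.

- If $e_i=10$, it goes to position $i$. If $e_i=01$, it goes to position $i+1$. We call these reads *rigid*.
- If $e_i\in\{00,11\}$, it is split between positions $i$ and $i+1$ in any proportion.

Let $\mathcal B_e\subset[-2,2]^n$ be the polytope of the resulting charge vectors. By the definition of $F_e$,

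$$F_e(x)=\max_{\gamma\in\mathcal B_e}\langle\gamma,x\rangle . \tag{5}$$

Let $\gamma^*$ be the point of $\mathcal B_e$ with least Euclidean norm. The rigid reads cut the positions into segments, and $\gamma^*$ is computed separately on each segment. The same rule applies to a two-sided infinite i.i.d. error sequence, whose segments are almost surely finite.

**Definition 2.** Let $\Gamma$ be the value of $\gamma_0^*$ for the infinite error sequence, and put

$$R^*(p)=1-\min_{s\ge0}\mathbb E\log\bigl(1+\exp(-s\Gamma)\bigr).$$

This expression has the form of a generalized mutual information [14]. However, $\gamma^*$ is defined from the errors, which the receiver does not know.

**Theorem 3.** Let $0<p<3/4$ and $0<R<1$. Let $\mathcal C$ be the kernel of a uniformly random binary matrix with $m=\lceil(1-R)n\rceil$ rows and $n$ columns. The failure probability of the tight decoder, averaged over the code, tends to $0$ if $R<R^*(p)$ and to $1$ if $R>R^*(p)$. Moreover, $R^*(p)>0$ if and only if $p<1/2$.

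*Proof.* See Appendix C. ∎

**Corollary 1.** As $p\to0$, the loss $C(p)-C_{LP}(p)$ is $\Omega(p^2)$ and $O(p^2\log(1/p))$.

*Proof.* The lower bound is Theorem 2(a). For the upper bound, independence of the uniform input bits gives

$$I(X;Y)\le\sum_jI\bigl(X_j;Y\mid (X_k)_{k\ne j}\bigr)=nI_2 .$$

Two uses of $V$ conflict with probability $2AB$, and then leave the bit uniform. Hence $C(p)\le I_2\le1-2p/3+O(p^2)$.

Next choose $\gamma\in\mathcal B_e$ by a local rule. A correct read with exactly one erroneous neighboring read gives all its charge to the position they share. Every other non-rigid read splits its charge equally.

Suppose that at most one of the reads $j-2,\ldots,j+1$ is erroneous. Then $\gamma_j\ge1/2$, except that $\gamma_j=0$ when $e_{j-1}=01$ or $e_j=10$. Two or more errors among these reads have probability at most $6p^2$, and always $\gamma_j\ge-2$. With $s=4\ln(1/p)$, we get

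$$\mathbb E\log\bigl(1+\exp(-s\gamma_j)\bigr)\le\frac{2p}3+\log(1+p^2)+6p^2\log(1+p^{-8}).$$

The union bound (8) in Appendix C, together with the law of large numbers for this local rule, gives $C_{LP}\ge1-2p/3-O(p^2\log(1/p))$. ∎

## V. Conclusion

We have studied LP decoding for the symbol-pair read channel with an exact codeword polytope. The radius guaranteed by the pair distance is asymptotically two thirds of the ML radius, and the best rate at high noise is asymptotically two thirds of capacity. Closing these gaps requires constraints that involve the pair variables $\tau$. Further inequalities on $x$ alone cannot do it.

We have not determined $C_{LP}(p)$ exactly at any fixed $p$. We conjecture that it equals $I_2/2$ for $p$ near $3/4$. It is also open whether structured codes can remove the logarithm in Corollary 1. Finally, our achievable rates use the exact polytope, and we make no claim that they can be reached in polynomial time.

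## Appendix A: Proof of Lemma 3

First condition on all of $Z$. Let $\mu$ be the posterior law of the true pair $a=(X_i,X_{i+1})$, and write $\bar a=a\oplus11$. Then

$$\hat x_i=\mu(\bar a)+\mu(a\oplus10),\qquad \hat x_{i+1}=\mu(\bar a)+\mu(a\oplus01).$$

Divide $\Sigma^2$ into its two parity classes. Let $\alpha_1\ge\alpha_2$ be the masses of $\mu$ in the class indicated by $Z_i$, and let $\beta_1\ge\beta_2$ be those in the other class. After an erasure, either labeling may be used. Put

$$\psi(\alpha)=\alpha_2(1+\alpha_1-\alpha_2)=2\alpha_1\alpha_2+\alpha_2(\beta_1+\beta_2),$$

and define $\psi(\beta)$ symmetrically. We average the cost over $a\sim\mu$ in three cases.

**a) A pair read with output $y$.** Substituting the four values of $a$ gives

$$G_i(\hat x)=\mathbf 1_{a=y}-\mu(y)-\begin{cases}\beta_2&\text{if }a\in\{y,\bar y\},\\ \mu(\bar a)&\text{otherwise.}\end{cases}$$

The mean is $-(\alpha_1+\alpha_2)\beta_2-2\beta_1\beta_2=-\psi(\beta)$.

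**b) An unerased parity read.** The cost is $\mu(\bar a)+\beta_1$ if $a$ has the indicated parity, and $-\mu(\bar a)-\alpha_1$ otherwise. The mean is

$$2\alpha_1\alpha_2+(\alpha_1+\alpha_2)\beta_1-2\beta_1\beta_2-(\beta_1+\beta_2)\alpha_1=\psi(\alpha)-\psi(\beta).$$

**c) An erased parity read.** The cost is $-\min(\hat x_i,\hat x_{i+1})$, whose mean is $-\psi(\alpha)-\psi(\beta)$.

Now condition only on $Z_{-i}$ and the type of read $i$. Fix a parity class, let $u_1\ge u_2$ be its masses under $\nu_i$, and put $\delta=u_1-u_2$. We collect the $\psi$-terms belonging to this class.

Suppose an output has probability $q$, and has likelihood $\ell$ at both members of the class. The posterior masses are then $\ell u_1/q$ and $\ell u_2/q$. The corresponding $\psi$-term, weighted by $q$, has magnitude

$$\ell u_2\,(1+\ell\delta/q).$$

For a pair read, the two outputs of the opposite parity contribute negative terms with $\ell=B$. Their total is at most $-2Bu_2$.

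For a parity read, the matching output contributes a positive term with $\ell=A$ and $q=B+\theta(u_1+u_2)\ge B+\theta\delta$. The opposite output contributes a negative term with $\ell=B$. The erasure contributes a negative term with $\ell=q=2B$. The total is at most

$$u_2\left[A+\frac{A^2\delta}{B+\theta\delta}-B-2B(1+\delta)\right]. \tag{6}$$

Since

$$(B+\theta\delta)(\theta+B\delta)-A^2\delta=B\theta(1-\delta)^2\ge0,$$

the fraction in (6) is at most $\theta+B\delta$. So (6) is at most $2(\theta-B)u_2$.

Averaging over the type of read gives

$$-2B(1-\lambda)u_2+2\lambda(\theta-B)u_2=-2(B-\lambda\theta)u_2 .$$

Summing over both classes and averaging over $Z_{-i}$ proves the lemma. ∎

## Appendix B: Proof of Lemma 4

We differentiate one read at a time, as in the generalized area theorem [15]. In the identity

$$I(X;Z)=I(X;Z_{-i})+I(X;Z_i\mid Z_{-i}),$$

only the last term depends on the probability that read $i$ is a parity read, and that dependence is affine. Hence

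$$-\mathcal I'(\lambda)=\sum_i\mathbb E\,J(\nu_i),$$

where $J(\nu)$ is the mutual information of a pair read minus that of a parity read, for input law $\nu$.

Let $\phi(z)=-z\log z$. Let $u_1,u_2$ and $v_1,v_2$ be the masses of $\nu$ in the two parity classes. The two mutual informations are

$$\sum_{y\in\Sigma^2}\phi(B+\theta\nu_y)-\phi(A)-3\phi(B)$$

and

$$\phi\bigl(B+\theta(u_1+u_2)\bigr)+\phi\bigl(B+\theta(v_1+v_2)\bigr)-\phi(A)-\phi(B).$$

Since $\phi''(z)=-1/(z\ln2)$, their difference is $J(\nu)=j(u_1,u_2)+j(v_1,v_2)$, where

$$j(u_1,u_2)=\frac1{\ln2}\int_0^{\theta u_1}\!\!\int_0^{\theta u_2}\frac{dr\,ds}{B+r+s}.$$

The bounds $0\le j(u_1,u_2)\le\theta^2\min(u_1,u_2)/(B\ln2)$ prove the first claim.

Now let $X$ be uniform on $\Sigma^n$, and choose a pair $a$ with $\nu_i(a)\ge1/4$. Flipping either $X_i$ or $X_{i+1}$ affects only one read in $Z_{-i}$, and multiplies its likelihood by at least $B/A\ge B$. So both masses in the class opposite to $a$ are at least $B/4$. Therefore

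$$J(\nu_i)\ge j(B/4,B/4)\ge\frac{(\theta B/4)^2}{(3B/2)\ln2}=\frac{p\theta^2}{72\ln2}\ge\frac{p\theta^2}{50}.$$

This proves the second claim. ∎

## Appendix C: Proof of Theorem 3

The coordinate $\gamma_j^*$ depends only on the reads between, and including, the nearest rigid reads on its two sides. These lie within $L$ reads of $j$ except with probability at most $2(1-2B)^L$. Apply the law of large numbers to the truncated, finitely dependent variables, and then let $L\to\infty$. For every continuous $\varphi$, this gives

$$\frac1n\sum_j\varphi(\gamma_j^*)\to\mathbb E\,\varphi(\Gamma)\quad\text{in probability.} \tag{7}$$

The total charge is $n$ minus twice the number of errors, so $\mathbb E\,\Gamma=1-2p$. Also $\Pr[\Gamma=-2]\ge B^2$. Therefore

$$\Lambda(s)=\mathbb E\log\bigl(1+\exp(-s\Gamma)\bigr)$$

is strictly convex and tends to infinity as $s\to\infty$. Let $s^*$ be its minimizer on $[0,\infty)$. Since $\Lambda(0)=1$ and $\Lambda'(0)=-(1-2p)/(2\ln2)$, we have $R^*>0$ exactly when $p<1/2$.

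**a) Rates below the threshold.** Fix $e$, any $\gamma\in\mathcal B_e$, and any $s\ge0$. By (5) and Lemma 1, decoding succeeds if $\langle\gamma,c\rangle>0$ for all nonzero codewords $c$. Each nonzero word belongs to $\mathcal C$ with probability $2^{-m}$. Thus

$$\Pr[\text{failure}\mid e]\le2^{-m}\sum_{c\in\Sigma^n}\exp(-s\langle\gamma,c\rangle)=2^{-m}\prod_j\bigl(1+\exp(-s\gamma_j)\bigr). \tag{8}$$

Take $\gamma=\gamma^*$ and $s=s^*$. By (7), the right side tends to zero in probability when $R<R^*$.

**b) Rates above the threshold.** For $s>0$, put

$$x_j=\frac1{1+\exp(s\gamma_j^*)}.$$

We first show that

$$F_e(x)=\langle\gamma^*,x\rangle. \tag{9}$$

This is an instance of Fujishige's property of minimum-norm bases [16], and it has a direct proof. Fix a splitting of the charges that produces $\gamma^*$. Suppose a non-rigid read joins two positions with different values of $\gamma^*$. Its contribution to the position with the larger value must be as small as possible, since otherwise a small transfer would reduce the norm.

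That position has the smaller value of $x$, so the split maximizes the term of this read in (5). If the two values of $\gamma^*$ are equal, every split maximizes the term. This proves (9).

By (7), (9) and direct calculation,

$$\frac1nF_e(x)\to-\Lambda'(s)\ln2,\qquad\frac1n\sum_jh(x_j)\to\Lambda(s)-s\Lambda'(s)$$

in probability. At $s=s^*$, the second expression equals $1-R^*>1-R$. Choose $s$ slightly larger than $s^*$, so that $\Lambda'(s)>0$. Then for some $\varepsilon>0$, with probability tending to one,

$$F_e(x)\le-\varepsilon n,\qquad\sum_jh(x_j)\ge m+2\varepsilon n.$$

Fix such an error vector. We approximate $x$ by a nonnegative combination of codewords. The entropy condition used here is the one that governs random $0/1$ polytopes [17].

Let $\mu$ be the product measure on $\Sigma^n$ with mean $x$, and let

$$T=\{c\ne0:\mu(c)\le2^{-m-\varepsilon n}\}.$$

The $x_j$ are bounded away from $0$ and $1$. Under $\mu$, the variable $-\log\mu(c)$ is a sum of independent bounded terms with mean $\sum_jh(x_j)$. Chebyshev's inequality gives $\mu(T)=1-O(1/n)$. Define

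$$z=2^m\sum_{c\in T\cap\mathcal C}\mu(c)\,c .$$

For distinct nonzero binary words $c$, the events $c\in\mathcal C$ are pairwise independent. Hence

$$\mathbb E\,z_j=x_j-O(1/n),\qquad\operatorname{Var}z_j\le2^m\sum_{c\in T}\mu(c)^2\le2^{-\varepsilon n}.$$

It follows that $\mathbb E\|z-x\|_1=O(1)$. Since $|F_e(z)-F_e(x)|\le2\|z-x\|_1$, we have $F_e(z)<0$ with probability tending to one. In that event $z\ne0$, and a positive multiple of $z$ lies in $\operatorname{conv}\mathcal C$. By Lemma 1, decoding fails. ∎
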